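# A Short Proof of the Tapia–Trosset Necessity Conditions for Infinite Programming, with a Corrected Closedness Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tapia and Trosset stated a Karush-Kuhn-Tucker theorem for programs in Hilbert space with arbitrarily many constraints, in which the multipliers are measures. We give a short, self-contained proof that invokes no Farkas lemma, dual cone or separation theorem. We retain their assumptions on the transfer of measures and their constraint qualification at a local minimizer. The gradients of the binding constraints must form a bounded set whose cone of expectations is closed. The equality gradients must enter this cone with both signs: with one sign, as originally printed, the theorem is false. When the gradient set is compact, the corrected closedness hypothesis is also necessary for multipliers to exist for every $C^1$ objective.

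**Key words:** Lagrange multipliers, Karush-Kuhn-Tucker conditions, infinite programming, least-norm problems.

## 1 Introduction

In 1993, Tapia and Trosset [16] carried the multiplier rule of Karush [8] and of Kuhn and Tucker [9] over to problems with a Hilbert space of variables and an arbitrary family of constraints. Their proof follows the classical route in four stages. The bidual of a cone is identified with its weakly closed convex hull, a consequence of the Hahn-Banach theorem that they quote from Girsanov [4]. A generalized Farkas lemma is deduced. That lemma shows that multipliers exist exactly when a certain set of descent directions is empty. Finally, a constraint qualification shows that the set is empty.

Simpler proofs are known in neighboring settings. May [11] uses the inverse function theorem for finitely many constraints, and Haeser and Santos [7] use a penalty function in finite dimensions. Both require regularity conditions that are not assumed here. Guignard's abstract theory [6] works with polar cones, and the recent Farkas lemmas of Pouchol, Trélat and Zhang [14] rest on Fenchel-Rockafellar duality.

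The shortest alternative known to us is to keep the last two stages of [16] and to prove the Farkas lemma by projection. One constructs the nearest point of a closed cone, derives its variational inequality, shows that the residual is orthogonal to the nearest point, and reads off the Farkas alternative. This argument underlies Moreau's decomposition [12] and appears in finite dimensions in Nocedal and Wright [13, Lemma 12.4]. Dax [2] reviews the relation between least-norm residuals and descent directions.

Our proof keeps the construction of the nearest point. In place of the other three steps and the set of descent directions, it makes one comparison, with a Lagrangian gradient that has at most one nonzero multiplier. The ingredients are classical: the existence argument is the usual one based on the parallelogram law, and the comparison is the segment step familiar from Gilbert's algorithm [3]. Thus the saving over [16] is substantial, while the saving over the projection route is modest and involves no new principle.

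Theorem 2.1 of [16] cannot be proved exactly as printed, for two reasons. First, the problem is displayed there as a maximization, although the signs and the proof are those of a minimization. We minimize. Second, closedness is assumed for the cone generated by the binding inequality gradients and the equality gradients. The Farkas lemma, however, is applied to a larger cone, which also contains the negatives of the equality gradients. We assume that the larger cone is closed. Without equality constraints the two hypotheses coincide. (We refer throughout to the report [16] and have not compared its journal version.)

Section 2 proves the corrected theorem, with compactness of the gradient set weakened to boundedness. Section 3 shows that the correction costs nothing: in the compact case, any constraint system that it excludes admits an objective for which the conclusion fails. Section 4 gives a counterexample in $\mathbb R^3$ to the printed statement. The proof in Section 2 does not depend on the later sections.

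## 2 Main Theorem

Let $X$ be a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$, and let $I$ and $J$ be sets equipped with sigma fields. Given $f,g_\alpha,h_\beta\in C^1(X)$, problem (NLP) is

$$
\begin{array}{lll}
\text{minimize} & f(x)\\
\text{subject to} & g_\alpha(x)\ge 0 & \forall\,\alpha\in I\\
& h_\beta(x)=0 & \forall\,\beta\in J .
\end{array}
$$

Fix a feasible point $x^*$. Gradients are taken at $x^*$ unless another point is indicated. Put

$$
I_0=\{\alpha\in I: g_\alpha(x^*)=0\},\qquad
\nabla A_0=\{\nabla g_\alpha:\alpha\in I_0\},\qquad
\nabla B=\{\nabla h_\beta:\beta\in J\},
$$

and give $I_0$ the trace sigma field.

We adopt the following standing assumptions from [16]. The sets $\nabla A_0$ and $\nabla B$ are Borel, and the index maps $\alpha\mapsto\nabla g_\alpha$ and $\beta\mapsto\nabla h_\beta$ are measurable. Moreover, measures can be carried back along these maps: each finite positive Borel measure on $\nabla A_0$ (respectively $\nabla B$) is the image of a finite positive measure on $I_0$ (respectively $J$). This last property is the stated purpose of the bimeasurability assumption in [16]. For a one-to-one index map that takes measurable sets to Borel sets, one simply assigns to each set the measure of its image.

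**Definition 2.1** *Let $K\subset X$ be a bounded Borel set and $\mu$ a finite positive Borel measure on $K$. The expectation $\int x\,\mu(dx)$ is the vector that represents the bounded linear functional $y\mapsto\int\langle y,x\rangle\,\mu(dx)$. The set of all such expectations is denoted by $C(K)$.*

Vector integrals over $I$ and $J$ are understood in the same weak sense. The set $C(K)$ is convex because expectation is linear in $\mu$. The zero measure and the point masses show that it contains $0$ and every $\rho k$ with $\rho\ge0$ and $k\in K$.

**Definition 2.2** *The first-order conditions hold at the feasible point $x^*$ if there are a finite positive measure $u$ on $I$, vanishing on every measurable subset of $I\setminus I_0$, and a finite signed measure $\lambda$ on $J$, such that*

$$
\nabla f-\int_I\nabla g_\alpha\,u(d\alpha)+\int_J\nabla h_\beta\,\lambda(d\beta)=0. \tag{1}
$$

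Together with feasibility, these are conditions (a)–(e) of [16, Proposition 2.1].

**Definition 2.3** *The point $x^*$ satisfies the constraint qualification if, whenever $z\neq0$ satisfies $\langle z,\nabla g_\alpha\rangle\ge0$ for all $\alpha\in I_0$ and $\langle z,\nabla h_\beta\rangle=0$ for all $\beta\in J$, there is a continuous arc $\gamma:[0,\tau)\to X$ of feasible points, with $\tau>0$, $\gamma(0)=x^*$ and $\gamma'(0)=z$.*

For $z=0$ the constant arc has these properties.

**Theorem 2.1** *Under the standing assumptions, let $K=\nabla A_0\cup\nabla B\cup(-\nabla B)$, and suppose that*

- *A1: $K$ is bounded;*
- *A2: $C(K)$ is closed.*

*If $x^*$ is a local minimizer of problem (NLP) that satisfies the constraint qualification, then the first-order conditions hold at $x^*$.*

**Proof:** Let $R=C(K)-\nabla f$, a nonempty closed convex set. We show that $0\in R$.

Let $d=\inf_{r\in R}\|r\|$, and choose $r_n\in R$ with $\|r_n\|\to d$. Since $(r_m+r_n)/2\in R$, the parallelogram law gives

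$$
\|r_m-r_n\|^2\le 2\|r_m\|^2+2\|r_n\|^2-4d^2\to0 . \tag{2}
$$

Hence $r_n$ converges to some $z\in R$ with $\|z\|=d$.

There is an $s\in R$ with $\langle z,s\rangle\le0$. Indeed, if $\langle z,k\rangle<0$ for some $k\in K$, take $s=\rho k-\nabla f$ with $\rho$ large. Otherwise the constraint qualification supplies a feasible arc $\gamma$ with $\gamma'(0)=z$. Local minimality then gives $\langle z,\nabla f\rangle=(f\circ\gamma)'(0)\ge0$, and we take $s=-\nabla f$.

For $0<t\le1$ the point $(1-t)z+ts$ lies in $R$, so

$$
d^2\le\|(1-t)z+ts\|^2\le(1-t)^2d^2+t^2\|s\|^2 . \tag{3}
$$

Thus $(2-t)d^2\le t\|s\|^2$, and letting $t\downarrow0$ gives $d=0$. Therefore $0\in R$, that is, $\nabla f=\int x\,\mu(dx)$ for a finite positive measure $\mu$ on $K$.

It remains to name the multipliers. Write $\mu=\mu_0+\mu_1+\mu_2$, where the summands are the restrictions of $\mu$ to $\nabla A_0$, to $\nabla B\setminus\nabla A_0$, and to the rest of $K$, which lies in $-\nabla B$. Carry $\mu_0$ back to a measure $\nu_0$ on $I_0$. Carry $\mu_1$, and the image of $\mu_2$ under $x\mapsto-x$, back to measures $\nu_1$ and $\nu_2$ on $J$. By A1 all of these measures have expectations, and

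$$
\nabla f=\int_{I_0}\nabla g_\alpha\,\nu_0(d\alpha)+\int_J\nabla h_\beta\,\nu_1(d\beta)-\int_J\nabla h_\beta\,\nu_2(d\beta).
$$

Then $u(E)=\nu_0(E\cap I_0)$ and $\lambda=\nu_2-\nu_1$ satisfy Definition 2.2. $\square$

**Remark:** A reader willing to quote the weak sequential compactness of bounded sets in $X$ can dispense with (2), and with the nearest point altogether. Let $z$ be a weak limit of a subsequence of $\{r_n\}$, and choose $s$ as above. Expanding $\|(1-t)r_n+ts\|^2$ and passing to the limit yields the outer inequality in (3). Hence $d=0$, and $0\in R$ by A2.

**Remark:** Every proof of Theorem 2.1 also proves the separation theorem for a closed convex cone $Q\subset\mathbb R^n$. To see this, take $x^*=0$, $f=\langle a,\cdot\rangle$, and one constraint $\langle k,x\rangle\ge0$ for each unit vector $k\in Q$. The theorem then says that $a\in Q$ unless some $x$ is nonnegative on $Q$ and negative at $a$. In our proof, all of that work is visible in (2) and (3).

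## 3 Discussion of Hypotheses

Assumption A1 is weaker than the compactness required in [16]. Assumption A2 differs from its counterpart there only through the set $-\nabla B$. We first show that A2 cannot be weakened when $K$ is compact. Converses of this type go back to Gould and Tolle [5], and the smoothing device below is standard; see Rockafellar and Wets [15, Theorem 6.11].

**Proposition 3.1** *Fix the constraints and a feasible point $x^*$ at which the standing assumptions hold. Suppose that $K=\nabla A_0\cup\nabla B\cup(-\nabla B)$ is compact and that $C(K)$ is not closed. Then there is an $f\in C^1(X)$ for which $x^*$ is a global minimizer of problem (NLP) and the first-order conditions fail.*

**Proof:** Translate so that $x^*=0$, and choose $a\in\overline{C(K)}\setminus C(K)$.

Let $\epsilon>0$. Take an expectation close to $a$, partition $K$ into finitely many Borel sets of small diameter, and move the mass of each set to one of its points. This produces a finite nonnegative combination $b$ of elements of $K$ with $\|a-b\|<\epsilon$. The corresponding combination of the functions $g_\alpha$ ($\alpha\in I_0$) and $\pm h_\beta$ vanishes at $0$, has gradient $b$ there, and is nonnegative at feasible points. Hence $\langle a,x\rangle\ge-2\epsilon\|x\|$ for all feasible $x$ near $0$.

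It follows that the bounded nondecreasing function

$$
\omega(t)=\sup\Big(\{0\}\cup\big\{-\langle a,x\rangle/\|x\| : x\text{ feasible},\ 0<\|x\|\le t\big\}\Big)
$$

tends to $0$ as $t\downarrow0$. Put $W(0)=0$ and $W(t)=t^{-1}\int_t^{2t}\omega$ for $t>0$. Then $W$ is nondecreasing, satisfies $\omega(t)\le W(t)\le\omega(2t)$, and is continuous on $[0,\infty)$. Define

$$
f(x)=\langle a,x\rangle+\int_0^{2\|x\|}W(t)\,dt .
$$

The gradient of $f$ is $a$ at $0$ and $a+2W(2\|x\|)\,x/\|x\|$ elsewhere, so $f\in C^1(X)$. For feasible $x$,

$$
f(x)\ge\langle a,x\rangle+\|x\|\,\omega(\|x\|)\ge0=f(0).
$$

Suppose that the first-order conditions held, and let $\lambda=\lambda^+-\lambda^-$ be the Jordan decomposition. Add the images of $u$, $\lambda^-$ and $\lambda^+$ under $\alpha\mapsto\nabla g_\alpha$, $\beta\mapsto\nabla h_\beta$ and $\beta\mapsto-\nabla h_\beta$, respectively. The sum is a finite positive measure on $K$, and by (1) its expectation is $a$. This contradicts $a\notin C(K)$. $\square$

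Consider, then, any constraint system that meets the hypotheses printed in [16]. Either Theorem 2.1 applies to it, or the printed conclusion is false for some objective.

The closedness criterion in [16, Lemma 3.3] requires that no probability measure on $K$ have expectation zero. Our $K$ violates this as soon as there is an equality constraint, so a substitute is needed. The next lemma adapts the compactness argument of [16, Lemmas 3.2 and 3.3], using a direction of the kind introduced by Mangasarian and Fromovitz [10].

**Lemma 3.1** *Suppose that $\nabla A_0$ is compact, that $J$ is finite, and that some $w\in X$ satisfies $\langle w,\nabla g_\alpha\rangle>0$ for all $\alpha\in I_0$ and $\langle w,\nabla h_\beta\rangle=0$ for all $\beta\in J$. Then A1 and A2 hold.*

**Proof:** A1 is clear. Let $V$ be the span of $\nabla B$, so that $C(K)=C(\nabla A_0)+V$. Suppose that

$$
y_n=\int x\,\mu_n(dx)+v_n\to y,
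$$

where $\mu_n$ is a finite positive measure on $\nabla A_0$ and $v_n\in V$. By compactness there is a $\delta>0$ with $\langle w,\cdot\rangle\ge\delta$ on $\nabla A_0$. Hence $\delta\,\mu_n(\nabla A_0)\le\langle w,y_n\rangle$, and the masses are bounded.

By Prohorov's theorem [1], a sequence of positive Borel measures of bounded mass on a compact metric space has a subsequence that converges, against every continuous function, to a finite positive measure $\mu$. Along such a subsequence, $v_n$ converges weakly to $y-\int x\,\mu(dx)$. This limit lies in $V$, because $V$ is finite-dimensional. Thus $y\in C(K)$. $\square$

## 4 An Example

We now show that the printed hypothesis does not suffice. Let $X=\mathbb R^3$, let $I$ be the unit circle in $\mathbb R^2$ with its Borel sets, and consider the problem

$$
\begin{array}{ll}
\text{minimize} & f(x)=x_2\\
\text{subject to} & g_\alpha(x)=x_3-\alpha_1x_1-\alpha_2x_2\ge0\quad\forall\,\alpha\in I\\
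& h(x)=x_3-x_1=0 .
\end{array}
$$

The inequalities say that $x_3\ge(x_1^2+x_2^2)^{1/2}$, so the feasible set is the ray $\{(t,0,t):t\ge0\}$. The objective vanishes on this ray. Hence $x^*=0$ is both a minimizer and a maximizer, and the example applies to either reading of [16].

Every constraint is linear and binds at $0$, so the arcs $\gamma(t)=tz$ verify the constraint qualification. The index maps are homeomorphisms onto their images. Since $\nabla h=(-1,0,1)$ is one of the $\nabla g_\alpha$, the set used in [16] is the compact circle

$$
K_0=\nabla A_0\cup\nabla B=\{(-\alpha_1,-\alpha_2,1):\alpha\in I\}.
$$

Its cone of expectations is

$$
C(K_0)=\{y: y_3\ge(y_1^2+y_2^2)^{1/2}\}.
$$

One inclusion follows from the triangle inequality, and the other from measures supported on two opposite points of the circle. This cone is closed, so all of the printed hypotheses hold.

Nevertheless, there are no multipliers. Equation (1) would read

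$$
(0,1,0)=\int_I(-\alpha_1,-\alpha_2,1)\,u(d\alpha)-\lambda\,(-1,0,1).
$$

Taking the inner product with $(1,0,1)$ gives $\int_I(1-\alpha_1)\,u(d\alpha)=0$, so $u$ is concentrated at $\alpha=(1,0)$. The second coordinate of the equation then reads $1=0$.

It is A2 that fails here. The vector $(0,1,0)$ is not in $C(K)$, but it is the limit as $\theta\downarrow0$ of the vectors

$$
\theta^{-1}\big[(-\cos\theta,\sin\theta,1)-\nabla h\big]\in C(K).
$$

Finally, we check that the correction does not exclude the density estimation problem treated in [16, Section 4]. There $I$ is a compact interval of length $L>0$, $X=H^1(I)$, $g_\alpha(x)=x(\alpha)$, and $h(x)=\int_I x-1$. The estimate

$$
|x(\alpha)-x(\alpha')|\le|\alpha-\alpha'|^{1/2}\|x\|
$$

shows that $\alpha\mapsto\nabla g_\alpha$ is continuous, and that the zero set $I_0$ of a feasible $x^*$ is compact. Hence $\nabla A_0$ is compact. The function $w=1-Lx^*$ equals $1$ on $I_0$ and has integral $0$. By Lemma 3.1, A1 and A2 hold at every feasible point of that problem.

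## References

[1] P. Billingsley. *Convergence of Probability Measures*. Wiley, New York, 1968.

[2] A. Dax. The relationship between theorems of the alternative, least norm problems, steepest descent directions, and degeneracy: a review. *Annals of Operations Research*, 46–47:9–60, 1993.

[3] E. G. Gilbert. An iterative procedure for computing the minimum of a quadratic form on a convex set. *SIAM Journal on Control*, 4:61–80, 1966.

[4] I. V. Girsanov. *Lectures on Mathematical Theory of Extremum Problems*. Springer, New York, 1972.

[5] F. J. Gould and J. W. Tolle. A necessary and sufficient qualification for constrained optimization. *SIAM Journal on Applied Mathematics*, 20:164–172, 1971.

[6] M. Guignard. Generalized Kuhn-Tucker conditions for mathematical programming problems in a Banach space. *SIAM Journal on Control*, 7:232–241, 1969.

[7] G. Haeser and D. O. dos Santos. A simple proof of existence of Lagrange multipliers. arXiv:2402.05335, 2024.

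[8] W. Karush. *Minima of Functions of Several Variables with Inequalities as Side Conditions*. Master's thesis, University of Chicago, 1939.

[9] H. W. Kuhn and A. W. Tucker. Nonlinear programming. In *Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability*, pages 481–492, University of California Press, Berkeley, 1951.

[10] O. L. Mangasarian and S. Fromovitz. The Fritz John necessary optimality conditions in the presence of equality and inequality constraints. *Journal of Mathematical Analysis and Applications*, 17:37–47, 1967.

[11] R. May. A simple proof of the Karush-Kuhn-Tucker theorem with finite number of equality and inequality constraints. arXiv:2007.12483, 2020.

[12] J. J. Moreau. Décomposition orthogonale d'un espace hilbertien selon deux cônes mutuellement polaires. *C. R. Acad. Sci. Paris*, 255:238–240, 1962.

[13] J. Nocedal and S. J. Wright. *Numerical Optimization*, second edition. Springer, New York, 2006.

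[14] C. Pouchol, E. Trélat, and C. Zhang. Generalisation of Farkas' lemma beyond closedness: a constructive approach via Fenchel-Rockafellar duality. arXiv:2603.11859, 2026.

[15] R. T. Rockafellar and R. J-B. Wets. *Variational Analysis*. Springer, Berlin, 1998.

[16] R. A. Tapia and M. W. Trosset. *Extending the Farkas Lemma Approach to Necessity Conditions to Infinite Programming*. Technical report, Rice University, May 1993. Journal version: An extension of the Karush-Kuhn-Tucker necessity conditions to infinite programming, *SIAM Review*, 36:1–17, 1994.
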